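# Sample-efficient learning and cross-verification of pure states with short descriptions via adaptive single-qubit measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laboratories connected by a classical channel can compare their quantum states from few copies only if the states have some structure. Protocols that avoid entangling circuits have relied on specific structure, such as low magic. We show that for pure states a short classical description is enough. A state from any known list of $N$ pure $n$-qubit states can be learned to trace distance $\epsilon$ from $O(n\log N/\epsilon^2)$ copies, each measured one qubit at a time in bases that depend on earlier outcomes. The protocol tolerates a preparation infidelity of order $\epsilon^2/n$, but its classical processing is in general inefficient. Consequently, the overlap of two pure states prepared by unknown circuits of $G$ two-qubit gates can be estimated from $\tilde O(nG/\epsilon^2)$ copies, whatever their magic and entanglement. Without feed-forward, product measurements and Bell sampling need exponentially many copies already at bond dimension three. Finally, for pure matrix product states of polynomial bond dimension in a known ordering, we give a polynomial-time protocol that also measures up to four copies jointly at each site.

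## I. Introduction

Cross-platform verification compares two quantum devices with each other instead of with a classical prediction [1]. Its core is the estimation of an overlap without quantum communication. For arbitrary $n$-qubit states this takes $\Omega(2^{n/2})$ copies [2], so every efficient protocol rests on a promise about the inputs.

Hinsche, Ioannou, Jerbi, Leone, Eisert and Carrasco [3] asked which promises suffice. They proposed to use simple measurements and to adapt them to the unknown states. Their protocol selects Pauli measurements with the help of Bell sampling. It is efficient for pure states of logarithmic magic that also have logarithmic entanglement or real amplitudes (see also Ref. [4]).

With entangling measurements, much weaker promises suffice. Every pure state of polynomial circuit size can be learned from polynomially many copies [5, 6], after which the parties can exchange descriptions. However, the measurement then involves an entangling circuit across the device, which is the kind of operation one wanted to test. This leads to the following question:

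> *Which pure states can be cross-verified from few copies if the qubits can only be measured individually?*

We show that this is possible for every class of pure states that can be learned sample-efficiently by any measurement at all. The one additional resource is feed-forward: the basis for a qubit may depend on the outcomes of earlier qubits of the same copy. We also show that the measurements of Ref. [3] cannot achieve this. For states of low entanglement, we obtain a polynomial running time without any assumption on magic.

### A. Distributed inner product estimation

We use the formulation of Refs. [2, 3].

**Definition 1** (Inner product estimation, IP). Alice holds copies of $\rho$ and Bob holds copies of $\sigma$. Using local operations and classical communication, they must output $\operatorname{tr}(\rho\sigma)$ up to additive error $\epsilon$ with probability at least $2/3$.

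We also consider *Pauli sampling* [3]. Given copies of a pure state $\psi$, the task is to sample from a distribution close in total variation distance to $p_\psi(P)=2^{-n}\langle\psi|P|\psi\rangle^2$, where $P$ ranges over Pauli strings.

### B. Adaptive single-qubit measurements

**Definition 2** (Measurement models). An *adaptive single-qubit measurement* measures the qubits of one copy in the order $1,\dots,n$. Each qubit is measured in an orthonormal basis that may depend on classical randomness and on all earlier outcomes. A *static product measurement* is a tensor product of single-qubit POVMs that may depend on earlier copies, but is fixed before the current copy is measured.

An adaptive single-qubit measurement uses no entangling gate and no ancilla. The order of the qubits may be prescribed arbitrarily.

## II. Main results

Throughout, $0<\epsilon,\delta<1/2$, and $\tilde O$ hides logarithmic factors.

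### A. Sample complexity

*No-go.* We first show that the measurements used in Ref. [3] do not suffice for all weakly entangled states, however the data are processed.

**Theorem 1** (No-go without feed-forward). *For $n$ divisible by three, there are two orthogonal matrix product states of bond dimension at most three with the following property. Any IP protocol for this pair that uses only static product measurements and Bell sampling on pairs of copies needs $2^{\Omega(n)}$ copies.*

*Algorithm.* Our main result is that, with feed-forward, no structural assumption on the candidate states is needed.

**Theorem 2** (Learning from single-qubit measurements; simplified version of Theorem 4). *There is a universal constant $c>0$ such that the following holds. Let a list of $N$ pure $n$-qubit states be given. Let $\rho$ be an unknown, possibly mixed, state that has fidelity at least $1-c\epsilon^2/n$ with some member of the list. Then adaptive single-qubit measurements on*
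$$O\!\left(\frac{n\log(N/\delta)}{\epsilon^2}\right)$$
*copies suffice to find, with probability at least $1-\delta$, a member within trace distance $\epsilon$ of $\rho$. The classical processing per copy is polynomial in $N$ and $2^n$.*

The learner keeps weights on the candidates and designs each measurement from their weighted average $\omega$. Suppose that all qubits but one have been measured, and that $\omega$ predicts a mixed state for the remaining qubit. Each candidate predicts a pure state for it, so the candidates must disagree. A random Pauli measurement of that qubit then reveals information.

The task is therefore to move the mixedness of $\omega$ onto one qubit. The choice of a qubit basis can satisfy two real linear constraints. We use one to run a version of the certification test of Gupta, He and O'Donnell [7] on the leading eigenvector of $\omega$. We use the other to keep the weight of that eigenvector in $\omega$ constant as the measurement proceeds.

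**Corollary 1** (IP and Pauli sampling). *Adaptive single-qubit measurements solve IP to error $\epsilon$, and Pauli sampling to total variation distance $\epsilon$, with*

1. *$\tilde O(nG/\epsilon^2)$ copies, for pure states prepared from $|0^n\rangle$ by unknown circuits of at most $G$ two-qubit gates;*
2. *$\tilde O(n^2D^2/\epsilon^2)$ copies, for pure matrix product states of bond dimension at most $D$ in an unknown qubit ordering.*

*No polynomial bound on the classical running time is claimed.*

More generally, entangling measurements save at most a polynomial factor in the number of copies needed to learn pure states.

**Corollary 2** (Comparison with collective measurements). *Suppose that every state in a class of pure $n$-qubit states can be learned to trace distance $\frac{\epsilon}{2}\sqrt{c/n}$, with probability $2/3$, by one collective measurement on $k$ copies. Then the class can be learned to trace distance $\epsilon$, with probability $2/3$, by adaptive single-qubit measurements on $O(n^2k/\epsilon^2)$ copies.*

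Because the order of the qubits is fixed, the result extends to processes.

**Corollary 3** (Unitaries). *Let $U$ belong to a known list of $N$ unitaries on $n$ qubits. Then $O(n\log(N/\delta)/\epsilon^2)$ uses of $U$, with product inputs and adaptive single-qubit measurements, suffice to find $\hat U$ with $4^{-n}|\operatorname{tr}\hat U^\dagger U|^2\ge1-\epsilon^2$ with probability at least $1-\delta$.*

### B. Polynomial time for low path entanglement

Assuming quantum-secure one-way functions, no polynomial-time protocol solves IP for all efficiently preparable states [3]. A bound on the running time therefore needs a stronger promise. The Pauli sampler of Ref. [3] assumes low magic together with low *path entanglement*, meaning a small Schmidt rank across each cut $(1,\dots,k:k+1,\dots,n)$. We show that the second assumption suffices if a few copies can be measured together site by site.

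**Theorem 3** (Polynomial time without a bound on magic). *Let $\psi$ be a pure $n$-qubit state of Schmidt rank at most $D$ across every cut $(1,\dots,k:k+1,\dots,n)$ of a known ordering. With $\operatorname{poly}(n,D,1/\epsilon,\log(1/\delta))$ copies and arithmetic operations, one can find a matrix product operator within Hilbert–Schmidt distance $\epsilon$ of $|\psi\rangle\langle\psi|$, with probability at least $1-\delta$.*

*Each shot uses at most four copies. Every measurement acts either on a single qubit, with feed-forward, or on the qubits at one site of these copies. With the same measurements, IP and Pauli sampling for such states take time $\operatorname{poly}(n,D,1/\epsilon)$.*

## III. Comparison to previous approaches

Walgate, Short, Hardy and Vedral [8] showed that two orthogonal pure states can be distinguished perfectly by sequential local measurements. Eliminating one candidate at a time identifies one of $N$ orthogonal states from $N-1$ copies. If a small probability of error is allowed, Theorem 2 reduces this to $O(n\log N)$. Our Lemma 1 is a form of their argument.

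The closest earlier work is that of Gupta, He and O'Donnell [7], who certify any *known* pure state with adaptive single-qubit measurements. Their measurement depends on the target, so testing candidates separately has a cost proportional to $N$. Our Lemma 3 is their inequality, adapted to a differently constrained basis. The new step is Proposition 1, which gives one measurement that is informative about an arbitrary ensemble. They also separate adaptive from non-adaptive certification, and Theorem 1 is in that spirit.

Huang, Preskill and Soleimanifar [9] use non-adaptive single-qubit measurements, whose data can be reused for many hypotheses. Their guarantee needs a mixing condition on each hypothesis, and Theorem 1 shows that some such condition is unavoidable. Single-qubit learning algorithms have also been developed for particular classes, such as sparse states [10].

With unrestricted measurements, the optimal cost of learning $G$-gate states, for $G\le 2^n$, is $\tilde\Theta(G/\epsilon^2)$ copies [6]. Our learner thus loses a factor of $n$, up to logarithms. General matrix product states can be learned in polynomial time by applying disentangling unitaries along the chain [11]. Theorem 3 needs no gate between different sites.

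The classical parts of our protocols use known ideas. Choosing measurements from a posterior is standard in adaptive tomography [12]. Our analysis of the weights follows the Hellinger-distance approach to interactive estimation [13], with the bounded test statistic of Baraud and Birgé [14]. Theorem 3 builds on sequential singular value truncation [15] and on the estimation of traces by cyclic shifts [16].

## IV. Discussion and future work

For pure states with short descriptions, neither magic nor entanglement prevents sample-efficient cross-platform verification with single-qubit measurements. The protocol of Ref. [3] keeps two advantages where it applies: it needs no feed-forward, and it does not reconstruct the states.

Several questions remain. We do not know whether the factor $n$ in Theorem 2 is necessary, either in the number of copies or in the noise tolerance. Our proof uses the purity of the candidates and does not cover strongly mixed states. We also do not know whether Theorem 3 can be achieved, for polynomially growing $D$, with one copy at a time.

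## Appendix A: Preliminaries

For probability distributions $p,q$ we write
$$H(p,q)=\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2=2-2\sum_o\sqrt{p(o)q(o)} .$$
The fidelity of $\rho$ with a pure state $\phi$ is $\langle\phi|\rho|\phi\rangle$. If it is at least $1-\eta$, their trace distance is at most $\sqrt\eta$. By monotonicity of fidelity, the outcome distributions of any measurement then satisfy $H\le2-2\sqrt{1-\eta}\le 2\eta$.

An *adaptive product basis* is a deterministic rule that assigns a basis for the next qubit to each record of earlier outcomes. A record $h$ determines a product vector $|h\rangle$ on the measured qubits. For a vector $v$ and an operator $X$ we write
$$v_h=(\langle h|\otimes I)v,\qquad X_h=(\langle h|\otimes I)X(|h\rangle\otimes I).$$
These are not normalized.

**Lemma 1** (Balancing two operators). *For Hermitian operators $X,Y$ on $m$ qubits, there is an adaptive product basis such that every record $h$ of length $j\le m$ satisfies*
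$$\operatorname{tr}X_h=2^{-j}\operatorname{tr}X,\qquad \operatorname{tr}Y_h=2^{-j}\operatorname{tr}Y .$$

We say that this basis *balances* $X$ and $Y$.

*Proof.* Given $h$, write the reduction of $X_h$ to the next qubit as $\frac12(\operatorname{tr}(X_h)I+\vec x\cdot\vec\sigma)$, and define $\vec y$ likewise. Choose a unit vector $\vec r\in\mathbb R^3$ orthogonal to $\vec x$ and $\vec y$. The eigenbasis of $\vec r\cdot\vec\sigma$ splits both traces equally. ∎

For $u,v\in\mathbb C^2$, let $d(u,v)=\min_\theta\|u-e^{i\theta}v\|$.

**Lemma 2** (A random Pauli measurement). *With $s$ ranging over the six Pauli eigenstates,*
$$\frac13\sum_s\big(|\langle s|u\rangle|-|\langle s|v\rangle|\big)^2\ge\frac{d(u,v)^2}{12}.$$

*Proof.* Put $S=\|u\|^2+\|v\|^2$ and $g=|\langle u|v\rangle|$, so that $d^2=S-2g$. We may assume $S>0$. Write $K=uu^\dagger-vv^\dagger=\frac12(tI+\vec r\cdot\vec\sigma)$. Then
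$$\sum_s\langle s|K|s\rangle^2=\frac{3t^2+|\vec r|^2}{2}\ge\operatorname{tr}K^2\ge \frac{S^2}{2}-2g^2\ge\frac{Sd^2}{2}.$$
Moreover, $\langle s|K|s\rangle^2\le 2S\,(|\langle s|u\rangle|-|\langle s|v\rangle|)^2$ for each $s$. Combining the two bounds proves the claim. ∎

## Appendix B: Hardness without feed-forward

*Proof of Theorem 1.* Let $n=3m$, let $|W\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$, and set
$$|\psi_\pm\rangle=\big(|W\rangle^{\otimes m}\pm|000\rangle^{\otimes m}\big)/\sqrt2 .$$
These states are orthogonal and have Schmidt rank at most three along the chain. They differ by $Z_1Z_2Z_3$ up to a sign, so their Bell sampling distributions coincide.

For static product measurements we may assume rank-one effects, since refining a measurement only helps. A qubit POVM is then described by a random unit vector $\vec r$ of mean zero, with effects $\Pr[\vec r]\,(I+\vec r\cdot\vec\sigma)$.

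Consider one block, with independent vectors $\vec r_j=(w_j,z_j)\in\mathbb R^2\times\mathbb R$ for $j=1,2,3$. Let $t$ be the total variation distance between the outcomes on $|W\rangle$ and on $|000\rangle$. In the state $W$, the nonzero Pauli expectations of weight one or two are
$$\langle Z_j\rangle=\tfrac13,\qquad\langle Z_iZ_j\rangle=-\tfrac13,\qquad\langle X_iX_j\rangle=\langle Y_iY_j\rangle=\tfrac23 .$$
Comparing the one-qubit and two-qubit marginals of the outcomes gives
$$\mathbb E|z_j|\le3t,\qquad \mathbb E\,|z_i+z_j+2z_iz_j-w_i\cdot w_j|\le3t .$$
Hence $\mathbb E|w_i\cdot w_j|\le15t$ for $i\ne j$.

The Gram matrix of $w_1,w_2,w_3$ has rank at most two and trace $S=3-\sum_j z_j^2$. Its squared entries therefore sum to at least $S^2/2$, and so
$$2\sum_{i<j}|w_i\cdot w_j|\ge\frac{S^2}{2}-S\ge\frac32-2\sum_j|z_j| .$$
Taking expectations gives $90t\ge\frac32-18t$, that is, $t\ge1/72$. The two block distributions thus satisfy $\sum_o\sqrt{p_W(o)p_{000}(o)}\le\kappa:=\sqrt{1-72^{-2}}$.

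Write $a=|W\rangle^{\otimes m}$ and $b=|000\rangle^{\otimes m}$. For a static product measurement $\{E_o\}$, the total variation distance between the outcomes on $\psi_+$ and $\psi_-$ is
$$\sum_o|\operatorname{Re}\langle a|E_o|b\rangle|\le\sum_o\sqrt{\langle a|E_o|a\rangle\langle b|E_o|b\rangle}\le\kappa^m .$$
Give Alice $\psi_+$ and Bob either $\psi_+$ or $\psi_-$. Couple the two runs until their outcomes first differ. With $T$ copies, the transcripts are then at distance at most $T\kappa^m$. The overlaps are $1$ and $0$, so success requires $T\kappa^m\ge1/3$. ∎

## Appendix C: Learning from single-qubit measurements

### 1. The measurement

The measurement is built from a known density matrix $\omega$ and applied to one copy of the unknown state.

**Algorithm 1: the measurement $\mathcal M_\omega$.**

1. Let $\tilde\omega$ be the normalized state that $\omega$ assigns to the unmeasured qubits, given the outcomes so far. While $\|\tilde\omega\|_\infty<1/3$, measure the next qubit in a basis whose outcomes are equally likely under $\tilde\omega$.
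2. Relabel the remaining qubits $1,\dots,m$. Let $\lambda$ be the largest eigenvalue of $\tilde\omega$, with unit eigenvector $\chi$. Fix an adaptive product basis $\mathcal B$ that balances $\tilde\omega$ and $\chi\chi^\dagger$.
3. Draw $k\in\{1,\dots,m\}$ uniformly. Measure qubits $1,\dots,k-1$ according to $\mathcal B$, obtaining $h$.
4. Measure qubit $k$ in a uniformly random Pauli basis.
5. Let $e_0,e_1$ be the basis that $\mathcal B$ assigns to qubit $k$ after $h$, and write $\chi_h=e_0\otimes a+e_1\otimes b$. Measure qubits $k+1,\dots,m$ in a basis that balances
$$\operatorname{tr}_k(\tilde\omega_h-\chi_h\chi_h^\dagger)\quad\text{and}\quad aa^\dagger-bb^\dagger ,$$
obtaining $g$.

The outcome of $\mathcal M_\omega$ consists of all measurement results and all random choices.

Step 1 stops with $m\ge1$, because a qubit state has an eigenvalue of at least $1/2$. Each of its measurements halves the trace of the unnormalized conditional state and does not increase its operator norm. Hence $\|\tilde\omega\|_\infty$ at most doubles. If step 1 measures any qubit at all, it therefore ends with
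$$1/3\le\lambda<2/3. \tag{1}$$

Step 5 does not depend on the result of step 4. In the analysis we may therefore measure qubit $k$ last. Call $\ell=(k,h,g)$ a *leaf*, and write $v_\ell\in\mathbb C^2$ for the vector that $v$ leaves on qubit $k$. Both operators in step 5 are traceless by the choice of $\mathcal B$. Thus every leaf satisfies
$$\operatorname{tr}\tilde\omega_\ell=\|\chi_\ell\|^2,\qquad|\langle g|a\rangle|=|\langle g|b\rangle| . \tag{2}$$

### 2. Moving mixedness onto one qubit

Fix the outcome of step 1. For each leaf choose a unit vector $f_\ell\in\mathbb C^2$ orthogonal to $\chi_\ell$. For an operator $X$ on the $m$ remaining qubits, define
$$R(X)=\frac1m\sum_\ell\langle f_\ell|X_\ell|f_\ell\rangle .$$

**Lemma 3** (Certification inequality, after Ref. [7]). *Every state $\tau$ on the $m$ qubits satisfies $mR(\tau)\ge1-\langle\chi|\tau|\chi\rangle$.*

*Proof.* By linearity, let $\tau=vv^\dagger$. Put
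$$Q_j=2^j\sum_{|h|=j}|\langle\chi_h|v_h\rangle|^2 ,$$
where $h$ ranges over records of $\mathcal B$. Since $\|\chi_h\|^2=2^{-|h|}$, we have $Q_0=|\langle\chi|v\rangle|^2$ and $Q_m=1$. For $|h|=k-1$, write $v_h=e_0\otimes v_0+e_1\otimes v_1$. The parallelogram identity gives
$$Q_k-Q_{k-1}=2^{k-1}\sum_{|h|=k-1}|\langle a|v_0\rangle-\langle b|v_1\rangle|^2 .$$

For $\ell=(k,h,g)$, let $\chi'_\ell=\langle g|a\rangle e_0-\langle g|b\rangle e_1$. This vector has the same norm as $\chi_\ell$, and by (2) it is orthogonal to $\chi_\ell$. It therefore equals $\|\chi_\ell\|f_\ell$ up to a phase. By Cauchy–Schwarz and $\sum_g\|\chi_\ell\|^2=2^{-(k-1)}$,
$$|\langle a|v_0\rangle-\langle b|v_1\rangle|^2=\Big|\sum_g\langle\chi'_\ell|v_\ell\rangle\Big|^2\le2^{-(k-1)}\sum_g|\langle f_\ell|v_\ell\rangle|^2 .$$
Summing over $h$ and $k$ gives $Q_m-Q_0\le mR(\tau)$. ∎

Lemma 3 shows that $\tilde\omega_\ell$ deviates from $\chi_\ell$ on average. This alone would allow $\tilde\omega_\ell$ to be some other pure state, on which all candidates agree. The first identity in (2) excludes that possibility.

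**Lemma 4** (The remaining qubit is mixed). *Every leaf satisfies $\lambda_{\min}(\tilde\omega_\ell)\ge\lambda\langle f_\ell|\tilde\omega_\ell|f_\ell\rangle$. Consequently,*
$$\frac1m\sum_\ell\lambda_{\min}(\tilde\omega_\ell)\ge\lambda R(\tilde\omega)\ge\frac{\lambda(1-\lambda)}{m}.$$

*Proof.* If $\chi_\ell=0$, then $\tilde\omega_\ell=0$ by (2). Otherwise, use $\tilde\omega\ge\lambda\chi\chi^\dagger$ to write $\tilde\omega_\ell=\lambda\chi_\ell\chi_\ell^\dagger+K$ with $K\ge0$. Then
$$\det\tilde\omega_\ell=\det K+\lambda\|\chi_\ell\|^2\langle f_\ell|K|f_\ell\rangle\ge\lambda\|\chi_\ell\|^2\langle f_\ell|\tilde\omega_\ell|f_\ell\rangle .$$
The first claim follows from $\lambda_{\min}\ge\det/\operatorname{tr}$ and (2). The second follows from Lemma 3. ∎

**Proposition 1** (One measurement for a whole ensemble). *Let $\mu$ be a distribution on pure $n$-qubit states $\phi_x$, with mean $\omega$. Let $\phi$ be any pure state. The outcome distributions $p_x$ and $p$ of $\mathcal M_\omega$ on $\phi_x$ and $\phi$ satisfy*
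$$\mathbb E_{x\sim\mu}H(p_x,p)\ge\frac{1-\langle\phi|\omega|\phi\rangle}{132\,n}.$$

*Proof.* Let $h_0$ range over the possible outcomes of step 1. For each $h_0$ and each leaf $\ell$ below it, let $u_x$ and $u$ be the qubit vectors left by $\phi_x$ and $\phi$. Define
$$\Delta=\sum_{h_0}\frac1{m(h_0)}\sum_\ell\mathbb E_x\,d(u_x,u)^2 .$$
Lemma 2 gives $\mathbb E_xH(p_x,p)\ge\Delta/12$. It remains to show that $1-\langle\phi|\omega|\phi\rangle\le11n\Delta$.

For a unit vector $e$ orthogonal to $u$, we have $d(u_x,u)\ge|\langle e|u_x\rangle|$. Also, $\mathbb E_xu_xu_x^\dagger=\operatorname{tr}(\omega_{h_0})\,\tilde\omega_\ell$. Therefore
$$\mathbb E_x\,d(u_x,u)^2\ge\operatorname{tr}(\omega_{h_0})\,\lambda_{\min}(\tilde\omega_\ell). \tag{3}$$

*Case $\|\omega\|_\infty<1/3$.* By (1), $\lambda(1-\lambda)\ge2/9$ for every $h_0$. The weights $\operatorname{tr}\omega_{h_0}$ sum to one. Thus (3) and Lemma 4 give $\Delta\ge2/(9n)$, which suffices.

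*Case $\|\omega\|_\infty\ge1/3$.* Step 1 is empty, so $m=n$ and $\tilde\omega=\omega$. Now (3) and Lemma 4 give $R(\omega)\le3\Delta$. At every leaf,
$$|\langle f_\ell|u\rangle|\le|\langle f_\ell|u_x\rangle|+d(u_x,u).$$
Squaring and averaging gives $R(\phi\phi^\dagger)\le2R(\omega)+2\Delta\le8\Delta$. Using $\omega\ge\lambda\chi\chi^\dagger$ and then Lemma 3 twice, we obtain
$$1-\langle\phi|\omega|\phi\rangle\le(1-\lambda)+\big(1-|\langle\chi|\phi\rangle|^2\big)\le nR(\omega)+nR(\phi\phi^\dagger)\le11n\Delta .$$
This completes the proof. ∎

### 3. The learning protocol

**Algorithm 2: learning from the list $\phi_1,\dots,\phi_N$.** Start with uniform weights $\mu_1$. For $t=1,\dots,T$:

1. Set $\omega_t=\sum_x\mu_t(x)\phi_x\phi_x^\dagger$. Measure the next copy with $\mathcal M_{\omega_t}$, obtaining $o$.
2. Let $p_{t,x}$ be the outcome distribution of this measurement on $\phi_x$, and set $s_t(o)=\sum_x\mu_t(x)\sqrt{p_{t,x}(o)}$.
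3. If $s_t(o)=0$, keep the weights. Otherwise set
$$\mu_{t+1}(x)=\mu_t(x)\,\frac{s_t(o)+\sqrt{p_{t,x}(o)}}{2s_t(o)} .$$

Output a member $\hat\phi$ of the list that maximizes $\langle\hat\phi|\bar\omega|\hat\phi\rangle$, where $\bar\omega=\frac1T\sum_t\omega_t$.

The weights remain positive and sum to one.

**Theorem 4** (Formal version of Theorem 2). *Let $\phi_*$ be a member of the list. Suppose that each copy, conditioned on all earlier outcomes, has fidelity at least $1-\eta$ with $\phi_*$. Then, with probability at least $1-\delta$,*
$$1-|\langle\hat\phi|\phi_*\rangle|^2\le2112\,n\left(\frac{\ln(N/\delta)}{T}+2\eta\right).$$

*Proof.* Condition on the history before round $t$. Let $q$ be the true outcome distribution, and write $p=p_{t,*}$ and $s=s_t$. Then $H(q,p)\le2\eta$. Define
$$z=\frac{\sqrt p-s}{\sqrt p+s}\in[-1,1],$$
with $z=0$ where $s=0$. At such outcomes $p=0$ as well. The update rule reads $\mu_t(*)/\mu_{t+1}(*)=1-z(o)$.

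At each outcome put
$$\alpha=\tfrac12(\sqrt p+s),\qquad \beta=\sqrt p-s,\qquad \nu=\sqrt q-\sqrt p .$$
Then $\sqrt q=\alpha+(\beta/2+\nu)$ and $2\alpha z=\beta$. Expanding the square and using $z\ge-1$ gives
$$qz\ge\frac{\alpha\beta}{2}+\beta\Big(\frac\beta2+\nu\Big)-\Big(\frac\beta2+\nu\Big)^2=\frac{p-s\sqrt p}{2}-\nu^2 .$$
Let $J_t=\mathbb E_{x\sim\mu_t}H(p_{t,x},p)=2-2\sum_os\sqrt p$. Summing over outcomes yields $\mathbb E_q\,z\ge J_t/4-2\eta$. Hence
$$\mathbb E_q\frac{\mu_t(*)}{\mu_{t+1}(*)}\le e^{-J_t/4+2\eta}.$$

The quantity $J_t$ is determined by the history before round $t$. Iterating conditional expectations therefore gives
$$\mathbb E\left[\frac{\mu_1(*)}{\mu_{T+1}(*)}\exp\Big(\sum_{t=1}^T\big(J_t/4-2\eta\big)\Big)\right]\le1 .$$
The ratio of weights is at least $1/N$. By Markov's inequality, with probability at least $1-\delta$,
$$\frac14\sum_tJ_t\le\ln(N/\delta)+2\eta T .$$
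On this event, Proposition 1 gives
$$\gamma:=1-\langle\phi_*|\bar\omega|\phi_*\rangle\le528\,n\left(\frac{\ln(N/\delta)}{T}+2\eta\right).$$

Both $\phi_*$ and $\hat\phi$ have fidelity at least $1-\gamma$ with $\bar\omega$. The sum of their projectors has norm $1+|\langle\hat\phi|\phi_*\rangle|$, so $|\langle\hat\phi|\phi_*\rangle|\ge1-2\gamma$. The infidelity is thus at most $4\gamma$. ∎

*Proof of Theorem 2.* Take $\eta=c\epsilon^2/n$ with $c=10^{-5}$, and $T=\lceil 2\cdot10^4\,n\ln(N/\delta)/\epsilon^2\rceil$. The bound in Theorem 4 is then below $\epsilon^2/4$. Hence both $\hat\phi$ and $\rho$ are within trace distance $\epsilon/2$ of $\phi_*$. Each round requires only linear algebra on $N$ vectors of dimension $2^n$. ∎

### 4. Proofs of the corollaries

Put $r=\epsilon\sqrt{c/n}$. Theorem 2 applies to any class of pure states if the list is an $r$-net of the class in trace distance.

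*Proof of Corollary 1.* There are at most $n^{2G}$ ways to place $G$ gates. Replacing each gate by a point of an operator-norm net of spacing $r/G$ changes the state by at most $r$. Such a net has $(G/r)^{O(1)}$ points, so $\log N=O(G\log(nG/\epsilon))$.

A matrix product state is generated by $n$ isometries of size at most $2D\times D$. We discretize each to accuracy $r/n$ and enumerate the bond dimensions and the $n!$ orderings. This gives $\log N=O(nD^2\log(n/\epsilon))$.

Each party learns its state to trace distance $\epsilon/4$ with failure probability $\epsilon/4$. The parties exchange the indices of their estimates and compute the overlap. The error is at most the sum of the two trace distances.

For Pauli sampling, sample from $p_{\hat\phi}$. The vectors $(2^{-n/2}\langle\psi|P|\psi\rangle)_P$ and $(2^{-n/2}\langle\hat\phi|P|\hat\phi\rangle)_P$ are unit vectors with inner product $|\langle\psi|\hat\phi\rangle|^2$. The total variation distance between $p_\psi$ and $p_{\hat\phi}$ is therefore at most $(1-|\langle\psi|\hat\phi\rangle|^4)^{1/2}\le\sqrt2\,\epsilon/4$. Adding the failure probability leaves the error below $\epsilon$. ∎

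*Proof of Corollary 2.* Take any $N$ states $\phi_x$ of the class at pairwise trace distance greater than $r$. The assumed learner identifies each of them with probability at least $2/3$. This defines effects $M_x$ with $\sum_xM_x\le I$ and
$$\tfrac23N\le\sum_x\langle\phi_x^{\otimes k}|M_x|\phi_x^{\otimes k}\rangle\le\sum_x\operatorname{tr}M_x\le2^{nk}.$$
A maximal such set is an $r$-net with $\log N=O(nk)$, and Theorem 2 applies. ∎

*Proof of Corollary 3.* Apply Theorem 2 to the states $(I\otimes U)|\Omega\rangle$, where $|\Omega\rangle=2^{-n/2}\sum_y|y,y\rangle$, and measure the $n$ reference qubits first. Their outcomes are uniformly random in any bases. A record $h$ leaves the state $U|\bar h\rangle$, where the bar denotes complex conjugation. We can therefore draw $h$ classically, prepare the product state $|\bar h\rangle$, apply $U$, and continue the measurement on its output. ∎

## Appendix D: The polynomial-time protocol

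We count arithmetic operations and treat standard linear-algebra routines as exact.

Let $\mathcal H_k$ be the space of operators on the first $k$ qubits, with inner product $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. All unmarked norms below are Euclidean or Hilbert–Schmidt norms. We identify $\mathcal H_{k+1}$ with $\mathcal H_k\otimes\mathbb C^4$ through the basis of single-qubit Pauli operators $P/\sqrt2$.

Write $\Psi=|\psi\rangle\langle\psi|$ and $\rho_k=\operatorname{tr}_{>k}\Psi$. A linear map $M$ defined on $\mathcal H_k$ acts on the first tensor factor of $\Psi$. If $M$ takes values in $\mathbb C^m$, then $M\Psi$ is a list of $m$ operators on the remaining qubits, which we call its *rows*.

Every row is supported on the support of $\operatorname{tr}_{\le k}\Psi$, which has dimension at most $D$. Hence the rows span at most $D^2$ dimensions, and
$$\|\operatorname{tr}_{>k}(M\Psi)\|\le\sqrt D\,\|M\Psi\|. \tag{4}$$
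Since $\rho_k$ has rank at most $D$, we also have $\|\rho_k\|\ge1/\sqrt D$.

### 1. A second copy as a reference

We would like to apply the functional $\langle Z,\cdot\rangle$ to $\Psi$, for a known operator $Z\in\mathcal H_k$. Two copies allow us to apply a nearby functional.

**Lemma 5** (Probes). *Let $Z,\hat\rho\in\mathcal H_k$ be known, with $\|Z\|=1$ and $\hat\rho\ne0$. There is a functional $\varphi=\langle Z',\cdot\rangle$ with*
$$\|Z'-Z\|=\|\rho_k-\hat\rho\|/\|\hat\rho\|$$
*that can be realized as follows. Single-qubit measurements with feed-forward on the first $k$ qubits of two copies produce a number $f$ with $|f|=1/\|\hat\rho\|$. They leave states $\tau,\tau'$ on the remaining qubits, and*
$$\mathbb E[f\,\tau\tau']=\varphi\Psi .$$
*If $Z$ and $\hat\rho$ are matrix product operators, the bases and $f$ can be computed in time polynomial in $k$ and the bond dimension.*

We call $\varphi$ a *probe*.

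*Proof.* Vectorize operators by $|h\rangle\langle h'|\mapsto|h\rangle|\bar h'\rangle$, interleaving the $2k$ qubits site by site. Apply Lemma 1 to the rank-one positive operators defined by the vectors $Z$ and $\hat\rho$. This gives an orthonormal basis of operators $g=|h\rangle\langle h'|$ with
$$|\langle g,Z\rangle|=2^{-k},\qquad|\langle g,\hat\rho\rangle|=2^{-k}\|\hat\rho\| .$$
Let $V$ be diagonal in this basis, with entries $v_g=\langle g,Z\rangle/\langle g,\hat\rho\rangle$. Then $V\hat\rho=Z$, and $\|\hat\rho\|V$ is unitary. Setting $Z'=V\rho_k$ gives the stated distance.

The vectors $|h\rangle|h'\rangle$ also form an adaptive product basis. We measure it on the two copies and set $f=\bar v_g$. Since $\overline{\langle g,\rho_k\rangle}=\psi_h^\dagger\psi_{h'}$,
$$\varphi\Psi=\sum_g\bar v_g\,\overline{\langle g,\rho_k\rangle}\;\psi_h\psi_{h'}^\dagger=\sum_g\bar v_g\,(\psi_h\psi_h^\dagger)(\psi_{h'}\psi_{h'}^\dagger)=\mathbb E[f\tau\tau'] .$$
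The bases and $f$ require only amplitudes and one-qubit marginals of partially contracted matrix product states. ∎

**Lemma 6** (Estimating rows). *Consider operators on qubits $k+2,\dots,n$ of two kinds:*

- *$2^{-1/2}\operatorname{tr}_{k+1}(P\,\varphi\Psi)$, where $\varphi$ is a probe on $\mathcal H_k$ and $P$ is a Pauli operator on qubit $k+1$;*
- *$\varphi'\Psi$, where $\varphi'$ is a probe on $\mathcal H_{k+1}$.*

*If all probes have $|f|\le2\sqrt D$, the traces and pairwise inner products of these operators have unbiased estimators of modulus at most $4D$. The estimators use only the measurements allowed in Theorem 3.*

*Proof.* For an inner product, run the two probes on independent pairs of copies. By Lemma 5, the inner product is the expectation of $\bar ff'$ times a multilinear function of the four remaining states.

On product operators this function factorizes over sites. Each site beyond $k+1$ contributes the trace of a product of four matrices. Site $k+1$ contributes at most two factors of the form $2^{-1/2}\operatorname{tr}(Pxx')$. Each such trace is the expectation of a permutation of the copies multiplied by Pauli operators.

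Up to a known factor of at most one, the function is thus the expectation of a tensor product of unitaries, one per site. We measure each unitary in its eigenbasis and multiply the eigenvalues. Traces are estimated in the same way with one pair of copies. ∎

By Hoeffding's inequality, all these quantities can be estimated to any inverse-polynomial accuracy at polynomial cost. The same holds for their linear combinations with polynomially bounded coefficients.

### 2. The algorithm and its error analysis

A probe is biased by the error of $\hat\rho$. Used directly, it could multiply the error by a power of $D$ at every site. We prevent this by calibrating each new set of probes against the previous one. Set
$$\theta=\frac1{4n},\qquad\gamma=\frac{\epsilon}{100\,n^2D^2}.$$

After $k$ steps the algorithm holds two objects:

- an isometry $L:\mathbb C^m\to\mathcal H_k$ in matrix product form, with $m\le D^2$;
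- a map $F=\Gamma\Phi:\mathcal H_k\to\mathbb C^m$, where $\Phi$ is a list of $m$ probes with $|f|\le2\sqrt D$ and $\Gamma$ is a known matrix with $\|\Gamma\|_\infty\le2$.

Its error is $e_k=\|\Psi-LF\Psi\|$. At $k=0$ we take $L=F=1$, so $e_0=0$. This is a probe with $f=1$, because $\Psi^2=\Psi$.

**Algorithm 3: the step from $k$ to $k+1$.**

1. Let $A=(F\otimes I_4)\Psi$, which has $4m$ rows. Form a Hermitian estimate of $AA^\dagger$ with operator-norm error at most $\gamma^2/(2D^2)$. Let the columns of $U$ be its leading $\min(4m,D^2)$ eigenvectors. Set $L'=(L\otimes I_4)U$ and $\tilde A=U^\dagger A$.
2. Estimate the vector of traces of the rows of $\tilde A$ to error $\gamma$. Apply $L'$ to this estimate to obtain $\hat\rho$. If $k+1=n$, output $\hat\rho$.
3. Use Lemma 5 with $\hat\rho$ to construct a probe for each column of $L'$. Call their list $\Phi'$, and let $B=\Phi'\Psi$.
4. Find $\Gamma'$ that minimizes $\|\Gamma'B-\tilde A\|^2$ over $\|\Gamma'-I\|\le2\theta$, up to additive error $\gamma^2$. Continue with $L'$ and $F'=\Gamma'\Phi'$.

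The lists $A$, $\tilde A$ and $B$ are never stored. Only their traces and inner products are used, and Lemma 6 supplies these from fresh copies. In step 4 we project the estimated joint Gram matrix onto the positive semidefinite cone and solve the resulting convex quadratic program.

*Proof of Theorem 3.* By a union bound, all estimates have the required accuracy with probability at least $1-\delta$, at polynomial cost. Assume this event. We prove by induction that
$$e_{k+1}\le(1+1/n)(e_k+\gamma)+\gamma . \tag{5}$$
If (5) holds at all earlier steps, then for $k\le n-1$,
$$e_k+\gamma\le(1+1/n)^k(2k+1)\gamma\le6n\gamma .$$

*Truncation.* The matrix $AA^\dagger$ has rank at most $D^2$. Every discarded eigenvalue of its estimate is therefore at most $\gamma^2/(2D^2)$. It follows that $(I-UU^\dagger)AA^\dagger(I-UU^\dagger)$ has operator norm at most $\gamma^2/D^2$ and rank at most $D^2$. Hence $\|(I-UU^\dagger)A\|\le\gamma$, and
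$$\tilde e:=\|\Psi-L'\tilde A\|\le e_k+\gamma\le6n\gamma .$$

*The new probes.* The difference $\Psi-L'\tilde A$ is a linear map on $\mathcal H_{k+1}$ applied to $\Psi$. By (4),
$$\|\hat\rho-\rho_{k+1}\|\le\sqrt D\,\tilde e+\gamma\le7n\sqrt D\,\gamma . \tag{6}$$
In particular $\|\hat\rho\|\ge1/(2\sqrt D)$, so the new probes have $|f|\le2\sqrt D$. There are at most $D^2$ of them. Lemma 5 therefore gives
$$\Phi'=L'^\dagger+E,\qquad\|E\|\le14nD^2\gamma\le\theta .$$

*Calibration.* Decompose $\Psi=L'C+\Psi^\perp$, where $C=L'^\dagger\Psi$. Then
$$\tilde e^2=\|\tilde A-C\|^2+\|\Psi^\perp\|^2,\qquad B=(I+EL')C+E\Psi^\perp .$$
The matrix $\Gamma_0=(I+EL')^{-1}$ has operator norm at most two, and $\Gamma_0-I=-\Gamma_0EL'$. Thus $\Gamma_0$ is feasible in step 4, and
$$\|\Gamma_0B-C\|=\|\Gamma_0E\Psi^\perp\|\le2\theta\tilde e .$$

Let $A^*$ be the projection of $\tilde A$ onto the convex set $\{\Gamma B:\|\Gamma-I\|\le2\theta\}$. Every $Y$ in this set satisfies
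$$\|Y-A^*\|^2\le\|Y-\tilde A\|^2-\|A^*-\tilde A\|^2 .$$
Taking $Y=\Gamma'B$ gives $\|\Gamma'B-A^*\|\le\gamma$. Taking $Y=\Gamma_0B$ gives $\|A^*-\Gamma_0B\|\le\|\tilde A-\Gamma_0B\|$. By the triangle inequality,
$$\|\Gamma'B-C\|\le\|\tilde A-C\|+4\theta\tilde e+\gamma .$$
Since $e_{k+1}^2=\|\Gamma'B-C\|^2+\|\Psi^\perp\|^2$, we obtain $e_{k+1}\le(1+4\theta)\tilde e+\gamma$. This proves (5).

*Output.* At the last step $\rho_n=\Psi$, so (6) gives $\|\hat\rho-\Psi\|\le\epsilon$. The operator $\hat\rho$ has bond dimension at most $D^2$.

For IP, the parties exchange their matrix product operators and contract them. The error is at most $2\epsilon+\epsilon^2$. For Pauli sampling, the normalized Pauli coefficients of $\hat\rho$ form a matrix product state within trace distance $\epsilon$ of the coefficient vector of $\Psi$. It can be sampled site by site in polynomial time, as in Ref. [17]. Rescaling $\epsilon$ and taking $\delta$ proportional to $\epsilon$ completes the proof. ∎
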